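# Asymmetric Ball Packing has Approximability Threshold Θ(log log n), unless NP ⊆ DTIME(n^{O(log log n)})

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Asymmetric Ball Packing we are given $n$ points with distances satisfying the directed triangle inequality. We must choose $k$ of them so that the balls of incoming distance around the chosen points stay disjoint up to as large a radius as possible. This is the packing dual of Asymmetric $k$-Center. For symmetric distances one greedy algorithm approximates both problems within a factor of 2.

We show that the two problems separate for asymmetric distances. Covering is known to have approximability threshold $\Theta(\log^* n)$. For packing we give a deterministic $O(\log\log n)$-approximation and a randomized $O(\log\log k)$-approximation. We also prove that no ratio $o(\log\log n)$ is achievable unless $\mathrm{NP}\subseteq \mathrm{DTIME}(n^{O(\log\log n)})$. Assuming only $\mathrm{P}\ne\mathrm{NP}$, we obtain a lower bound of $\Omega(\sqrt{\log\log n})$. We know of no earlier natural problem whose threshold was shown to be $\Theta(\log\log n)$.

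**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; G.2.2 [Graph Theory].

## 1. INTRODUCTION

An instance of Asymmetric Ball Packing is a set $V$ of $n$ points, an integer $2\le k\le n$, and a nonnegative distance function $c$ with $c(v,v)=0$ and $c(u,w)\le c(u,v)+c(v,w)$. We seek a set $S\subseteq V$ of $k$ points that maximizes

$$\min_{\substack{s,s'\in S\\ s\neq s'}}\ \min_{u\in V}\ \max\{c(u,s),c(u,s')\}. \tag{1}$$

We call (1) the *packing radius* of $S$ and write OPT for its optimum. The packing radius exceeds $r$ exactly when the balls $\{u: c(u,s)\le r\}$, $s\in S$, are pairwise disjoint.

Packings are the basic obstruction to covering: given $k+1$ disjoint balls of radius $r$, no $k$ centers reach every point within distance $r$. For symmetric distances a maximal packing of radius $r$ is a cover of radius $2r$. This observation of Hochbaum and Shmoys [10] approximates both problems within a factor of 2.

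For asymmetric distances the covering side is settled. Panigrahy and Vishwanathan [18] and Archer [2] obtained ratios $O(\log^* n)$ and $O(\log^* k)$. Chuzhoy, Guha, Halperin, Khanna, Kortsarz and Naor [5] proved a matching lower bound unless $\mathrm{NP}\subseteq \mathrm{DTIME}(n^{O(\log\log n)})$. Their theorem placed a natural problem outside the familiar approximation classes. It invites two questions: what happens to the packing side of the duality, and which thresholds between $\log^* n$ and polylogarithmic ones occur naturally?

Directed packings have been studied under several names. They are the *scattered sets* of Kreutzer and Tazari [14]. With arcs reversed, they are the error-correcting codes of a channel described by an arbitrary digraph [6]. The inner minimum in (1) is, again with arcs reversed, the *meet distance* of Kirkpatrick, Kuszmaul, Temirzinova and Vassilevska Williams [12], whose meet-diameter problem is our case $k=2$. We are not aware of previous approximation results for (1) with general $k$. The asymmetric diversification problem of [15] is different, since it constrains only distances between chosen points.

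### 1.1 Our results

Our main result is that the threshold of Asymmetric Ball Packing is $\Theta(\log\log n)$, under the complexity assumption of [5]. All logarithms are binary. We prove the following.

- There is a deterministic algorithm with ratio $6\log\log n+O(1)$ and a randomized one with ratio $14\log\log k+O(1)$.
- For some constant $\gamma>0$, ratio $\gamma\log\log n$ is impossible unless $\mathrm{NP}\subseteq \mathrm{DTIME}(n^{O(\log\log n)})$. This holds even if the algorithm may return only $k/2^{(\log n)^{\gamma/2}}$ points.
- Ratio $\gamma\sqrt{\log\log n}$ is impossible unless $\mathrm{P}=\mathrm{NP}$.

We also determine how much is gained by allowing overlaps, as in list decoding. Let $r_L(S)$ be the least $r$ such that some point reaches $L+1$ members of $S$ within distance $r$, and let $r_L(S)=\infty$ if $|S|\le L$. Thus $r_1$ is the packing radius. Suppose an algorithm is scored by $r_L$ and compared with OPT. Then the threshold is $\Theta(\log\log n/\log(L+1))$ for $2\le L+1\le(\log n)^\gamma$, again unless $\mathrm{NP}\subseteq \mathrm{DTIME}(n^{O(\log\log n)})$.

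Finally, we prove unconditionally that the optimal covering and packing radii are within a factor $O(\log\log n)$ of each other.

### 1.2 Techniques

As in [5], the hard instance is a layered digraph whose parameters grow rapidly from layer to layer. In [5] a yes-instance is solved separately in each layer. Here the same $k$ balls must remain disjoint through all the layers, so the layers have to be coupled.

A point of our instance is a short list of mutually inconsistent partial solutions to a Label Cover instance, in the spirit of [7]. An arc leads from a list to a sublist. Pieces of one correct solution never share a list, so they form a packing of large radius. For a no-instance we show that any large set of points in a layer contains two whose lists can be merged. We allow merges only along expanders, an idea used for bounded-degree independent set by Trevisan [20] (see also [1]). The ratio of the layer size to $k$ is then roughly raised to a constant power at each step, which leaves room for $\Theta(\log\log n)$ layers.

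The deterministic algorithm repeatedly replaces two points by a common in-neighbor. Függer, Nowak and Winkler [8] combined such halving with a greedy cover to show that a digraph in which every two vertices share an in-neighbor has radius $O(\log\log n)$. This is the closest earlier result, and it is the case $k=2$, $L=1$ of our Theorem 4.1. To obtain exactly $k$ points we adapt the center-capturing vertices of [18].

For a ratio independent of $n$ we use conditioning to reduce correlation, as in [4, 19]. This gives a distribution whose independent samples are likely to be reached from a single point. Either that distribution concentrates on a set of pairwise close points, or $O(\log k)$ distant pairs drawn from it generate a whole packing of size $k$.

### Organization

Section 2 collects the tools for the reduction, which appears in Section 3. Section 4 gives the algorithms. Section 5 derives the duality with Asymmetric $k$-Center.

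## 2. LABEL COVER AND TWO INTERSECTION LEMMAS

A Label Cover instance consists of a bipartite multigraph $(U,X,E)$, alphabets $\Sigma,\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling assigns values of $\Sigma$ to $U$ and values of $\Sigma'$ to $X$. It satisfies $e=(u,x)$ if $\pi_e$ maps the label of $u$ to the label of $x$.

**Theorem 2.1** (Moshkovitz and Raz [17]; see also [16]). *Let $1/\mathrm{polylog}(m)\le\delta\le 1/2$. A 3SAT formula $\varphi$ of size $m$ can be transformed into a bi-regular Label Cover instance with $m^{O(1)}$ edges, degrees $(1/\delta)^{O(1)}$ and alphabets of size $2^{(1/\delta)^{O(1)}}$, in time polynomial in $m$ and the alphabet size, so that:*

- *If $\varphi$ is satisfiable, some labeling satisfies every edge.*
- *Otherwise, no labeling satisfies more than a $\delta$ fraction of the edges.*

A *$\lambda$-expander* is a regular undirected multigraph, with loops allowed, whose random-walk matrix $H$ satisfies $\|Hf-\mathbb{E} f\|_2\le\lambda\|f\|_2$ for all $f$. For every $\lambda\le1/2$ and every number of vertices, one can be built in time polynomial in that number and $1/\lambda$. Its degree is $(1/\lambda)^{O(1)}$ and depends only on $\lambda$ [3].

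We also use the expander Chernoff bound in the form given in [9]. If $u_1,\dots,u_t$ is a stationary walk on a $\frac12$-expander and $g$ takes values in $[0,1]$, then

$$\Pr\Big[\tfrac1t\textstyle\sum_l g(u_l)\ge \mathbb{E} g+\delta\Big]\le 2e^{-\delta^2t/8}. \tag{2}$$

### 2.1 Intersecting lists on an expander

**Lemma 2.1.** *Give each vertex of a $\lambda$-expander a list of at most $M$ values, and let $\mu$ be the fraction of nonempty lists. Suppose no vertex has $L+1$ neighbors whose lists are nonempty and pairwise disjoint. Then some value appears in at least a $\mu/(LM)-\lambda\sqrt M$ fraction of the lists.*

*Proof.* Let $f$ indicate the nonempty lists, and let $f_a$ indicate the lists containing $a$. Among the nonempty lists at the neighbors of $v$, take a maximal disjoint family. It contains at most $LM$ values, and these meet every nonempty list at a neighbor of $v$. Hence $\max_a (Hf_a)(v)\ge (Hf)(v)/(LM)$. Averaging over $v$ gives

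$$\frac{\mu}{LM}\le\max_a\mathbb{E} f_a+\mathbb{E}_v\Big(\sum_a\big((Hf_a)(v)-\mathbb{E} f_a\big)^2\Big)^{1/2}\le \max_a\mathbb{E} f_a+\lambda\Big(\sum_a\mathbb{E} f_a^2\Big)^{1/2}.$$

The last sum is at most $M$. ∎

### 2.2 Safe families

Suppose we have a set of *owners*, each owner $z$ having a domain $\Gamma(z)\subseteq X$. A *literal* is a pair $(z,\alpha)$ with $\alpha:\Gamma(z)\to\Sigma'$. A set of literals is *safe* if any two of its members with different owners disagree somewhere on their common domain. The next lemma uses the random partition argument familiar from set-pair inequalities [21].

**Lemma 2.2.** *Suppose there are at most $M$ owners. Let $A_1,\dots,A_N$ be safe sets of at most $M$ literals each, no $L+1$ of which have a safe union. Then $N\le L\cdot 2^{M^2}$.*

*Proof.* For each pair $\{z,z'\}$ of distinct owners and each assignment to $\Gamma(z)\cap\Gamma(z')$, award the assignment to $z$ or to $z'$ by an independent fair coin. Say that $A_i$ *survives* if, for every $(z,\alpha)\in A_i$ and every $z'\ne z$, the restriction of $\alpha$ to $\Gamma(z)\cap\Gamma(z')$ is awarded to $z$.

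Survival prescribes at most $M^2$ coins. Since $A_i$ is safe, no coin is prescribed in both ways. So $A_i$ survives with probability at least $2^{-M^2}$. The union of the survivors is always safe, so at most $L$ sets survive. ∎

## 3. HARDNESS OF ASYMMETRIC BALL PACKING

Fix integers $L,h\ge1$, and put $b=L+1$ and $M=b^h$. We assume $M\le\log m$. Apply Theorem 2.1 with $\delta=1/(8M^3)$, and let $q$ and $q'$ be the degrees in $U$ and in $X$. The main case is $L=1$.

### The reduction

**Walks and seeds.** Fix a $\frac12$-expander on $U$ of constant degree $d\ge2$. Let $W=U\times[d]^{t-1}$ be its set of walks with $t$ vertices, where $t$ is chosen below. We need a set $P$ of *seeds* and a map $\psi:X\times P\to W$ that takes the uniform distribution to the uniform distribution. We use one of two choices.

- *Fresh seeds:* $P=W$ and $\psi(x,p)=p$.
- *Recycled seeds:* $P=[q']\times[d]^{t-1}$. The walk $\psi(x,(i,e))$ starts at the other end of the $i$-th edge at $x$ and takes the steps $e$.

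The choice affects only the size of the instance.

**Sites.** For $0\le j\le h$, the *sites* of level $j$ are $Z_j=W\times P^{h-j}$. Consider a site $z=(w,p_1,\dots,p_{h-j})$ with $j<h$ and $w=(u_1,\dots,u_t)$. It has $tq$ *ports* $(l,i)\in[t]\times[q]$. Port $(l,i)$ *points to* the endpoint $x\in X$ of the $i$-th edge at $u_l$. Its *successor* is the site $(\psi(x,p_1),p_2,\dots,p_{h-j})\in Z_{j+1}$.

The *window* of a site is a subset of $U$. It consists of the vertices of the site's walk together with the windows of all its successors.

**Shapes.** We define sets $T_0,\dots,T_h$ of *shapes*, which record the merges that are allowed. Each shape in $T_j$ has a site in $Z_j$ and a set of *leaves* in $Z_0$. Let $T_0=Z_0$, each shape being its own site and its own only leaf, and set $k=|Z_0|$. Given $T_j$ with $j<h$, put

$$D_j=|T_j|/k,\qquad \eta_j=2^{-5M^2}/D_j,\qquad \lambda_j=\eta_j/(2M^3).$$

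An *incidence* is a shape in $T_j$ together with a port of its site. Its *class* is $(x,\mathbf p)$, where $x$ is the vertex the port points to and $\mathbf p$ is the seed sequence of the site. All incidences in a class have the same successor. Place a $\lambda_j$-expander on each class, and let $d_j$ be the degree of these expanders.

The shapes in $T_{j+1}$ are the tuples $(v;e_1,\dots,e_b)$ with $v$ an incidence and $e_1,\dots,e_b\in[d_j]$. The *children* of such a tuple are the shapes of the $e_1$-th, …, $e_b$-th expander neighbors of $v$. Its site is the successor of $v$, and its leaves are the leaves of its children. Every shape in $T_j$ is a child of some shape, and $D_{j+1}:=|T_{j+1}|/k=D_j\,tq\,d_j^{\,b}$.

**Proposition 3.1.** *The site of a uniformly random shape in $T_j$ is uniform in $Z_j$. A shape in $T_j$ has at most $b^j$ leaves, and the window of each leaf contains the window of the shape's site.*

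*Proof.* We use induction on $j$. By stationarity and bi-regularity, a random incidence points to a uniform $x\in X$ that is independent of its uniform seed sequence. Its successor is therefore uniform. The remaining claims hold because a shape has at most $b$ children, and its site is a successor of the site of each child. ∎

**Points and distances.** The owners are the sites $z\in Z_0$. The domain $\Gamma(z)\subseteq X$ is the neighborhood of the window of $z$. A literal $(z,\alpha)$ is *valid* if each $u$ in that window has a label $a$ with $\pi_e(a)=\alpha(x)$ for all edges $e=(u,x)$.

For $0\le j\le h$, layer $j$ consists of the pairs $(\tau,A)$ such that $\tau\in T_j$ and $A$ is a nonempty safe set of at most $b^j$ valid literals, all owned by leaves of $\tau$. There is an arc from $(\tau',A')$ to $(\tau,A)$ whenever $\tau$ is a child of $\tau'$ and $A\subseteq A'$.

A single *root* has arcs to all of layer $h$. To reach a prescribed size we may add dummy points, each with an arc from the root and no other arc. Finally, $c(u,v)$ is the minimum of $h+1$ and the length of a shortest directed path from $u$ to $v$. This function satisfies the triangle inequality.

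### The size of the construction

**Proposition 3.2.** *One can choose $t=M^{O(1)}$ with $t\ge 2M+2$ so that $D_h\le 2^{M^{O(1)}}$ and*

$$2e^{-\delta^2t/8}<\eta_j/(4M^2)\qquad\text{for all } j<h. \tag{3}$$

*Proof.* For any $t$, put $y_j=\log D_j+M^2+\log(tq)$. Since $\log d_j=O(y_j)$, we have $y_{j+1}\le C_1b\,y_j$ for an absolute constant $C_1$. Both $(C_1b)^h$ and $q$ are $M^{O(1)}$. Hence $y_j\le M^{C_2}(1+\log t)$ for all $j\le h$, with $C_2$ absolute.

Also $\ln(8M^2/\eta_j)\le7y_j$. So (3) holds as soon as $t>3584\,M^{6+C_2}(1+\log t)$. Taking $t=M^{C_3}$ for a large absolute constant $C_3$ gives all the claims. ∎

Let $\omega$ be the largest window size. Each owner has at most $|\Sigma|^\omega$ valid literals. The number of points is therefore at most

$$1+(h+1)\,kD_h\,(M|\Sigma|^\omega)^M\le k\cdot2^{\omega M^{O(1)}}.$$

With fresh seeds, $\omega\le(h+1)t$ and $k=|W|^{h+1}$. With recycled seeds, $\omega\le(h+1)t(tq)^h$ and $k=|W|\,|P|^h\le m^{O(1)}2^{M^{O(1)}}$. Thus, for an absolute integer constant $C$, the number of points is at most

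$$m^{Ch}\,2^{M^{C}}\ \ \text{(fresh seeds)},\qquad m^{C}\,2^{M^{Ch}}\ \ \text{(recycled seeds)}. \tag{4}$$

The construction is deterministic and takes time polynomial in these bounds.

### Analysis of the reduction

**Lemma 3.1 (Yes-Instance).** *If $\varphi$ is satisfiable, then $\mathrm{OPT}=h+1$.*

*Proof.* Fix a labeling that satisfies every edge. For each owner $z$, let $\alpha_z$ be its restriction to $\Gamma(z)$, and choose the point $(z,\{(z,\alpha_z)\})$ of layer 0.

Suppose a point reaches two chosen points within distance $h$. It is neither the root nor a dummy, so it has the form $(\tau,A)$, and $A$ contains both literals. These literals have different owners and agree on their common domain. This contradicts the safety of $A$. ∎

**Lemma 3.2 (No-Instance).** *If $\varphi$ is unsatisfiable, then every set $S$ with $r_L(S)>1$ has fewer than $k/2^M$ points.*

Fix such a set $S$, and call a shape *occupied* if some point of $S$ has that shape. The main step is to bound the number of occupied shapes.

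**Lemma 3.3.** *For each $j<h$, the fraction $\mu$ of occupied shapes in $T_j$ is less than $\eta_j$.*

*Proof.* Suppose $\mu\ge\eta_j$. For each occupied $\tau$ select one point $(\tau,A_\tau)\in S$. To an incidence of $\tau$ that points to $x$, give the list $\{\alpha(x):(z,\alpha)\in A_\tau\}$. This is well defined by Proposition 3.1. Incidences of unoccupied shapes get empty lists.

We check the hypothesis of Lemma 2.1 in a class $(x,\mathbf p)$. Suppose neighbors $e_1,\dots,e_b$ of an incidence $v$ have nonempty, pairwise disjoint lists. Their shapes $\tau_1,\dots,\tau_b$ are distinct, since within a class the list depends only on the shape. The union $A$ of the sets $A_{\tau_i}$ is safe, because literals from different sets disagree at $x$. Hence $((v;e_1,\dots,e_b),A)$ is a point with arcs to $L+1$ members of $S$, which is impossible.

So Lemma 2.1 supplies a value $\sigma_{\mathbf p}(x)$ for each class. Call an incidence *hit* if its list contains the value of its class. Averaging over classes and using $L\le M$, the fraction of hit incidences is at least

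$$\mu/M^2-\lambda_j\sqrt M\ \ge\ \mu/(2M^2). \tag{5}$$

For $u\in U$, let $g_{\mathbf p}(u)$ be the largest fraction of the edges at $u$ that one label of $u$ satisfies when $X$ is labeled by $\sigma_{\mathbf p}$. By Theorem 2.1, $\mathbb{E}_u\, g_{\mathbf p}(u)\le\delta$ for every $\mathbf p$. Call a shape with site $(w,\mathbf p)$ *exceptional* if the average of $g_{\mathbf p}$ along $w$ exceeds $2\delta$. By Proposition 3.1, (2) and (3), the fraction of exceptional shapes is less than $\mu/(4M^2)$.

Let $\tau$ be occupied and not exceptional, and let $u_l$ be a vertex of its walk. On the neighbors of $u_l$, each literal of $A_\tau$ is the projection of a single label. The literal therefore agrees with $\sigma_{\mathbf p}$ on at most a $g_{\mathbf p}(u_l)$ fraction of the ports $(l,\cdot)$. Since $|A_\tau|\le M$, at most a $2\delta M=1/(4M^2)$ fraction of the incidences of $\tau$ are hit.

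The total fraction of hit incidences is thus less than $\mu/(4M^2)+\mu/(4M^2)$, contradicting (5). ∎

*Proof of Lemma 3.2.* Let $\tau\in T_j$ with $j<h$, and let $\tau'$ be a shape having $\tau$ as a child. If the literal sets of $L+1$ points of $S$ with shape $\tau$ had a safe union $A$, then $(\tau',A)$ would have arcs to all of these points. So by Lemma 2.2, each shape carries at most $L2^{M^2}$ points of $S$.

By Lemma 3.3, layers $0,\dots,h-1$ together contain fewer than

$$h\cdot k\,2^{-5M^2}\cdot L\,2^{M^2}\le k/2^{M+1}$$

points of $S$. The root reaches all remaining points within distance 1, so at most $L$ of them lie in $S$. Finally, $L\le k/2^{M+1}$ because $k\ge2^{t-1}\ge 2^{2M+1}$. ∎

**Theorem 3.1.** *There is a constant $\gamma>0$ for which the following hold.*

*(a) Let $L=L(n)$ be computable in polynomial time, with $2\le L+1\le(\log n)^\gamma$ for large $n$, and put $\rho=\gamma\log\log n/\log(L+1)$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, no polynomial-time algorithm returns, on all large instances, a set $S$ with*

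$$|S|\ge k/2^{(\log n)^{\gamma/2}}\qquad\text{and}\qquad r_L(S)\ge \mathrm{OPT}/\rho .$$

*In particular, under this assumption Asymmetric Ball Packing has no $\gamma\log\log n$-approximation.*

*(b) Unless $\mathrm{P}=\mathrm{NP}$, it has no $\gamma\sqrt{\log\log n}$-approximation.*

*Proof.* For (a), let $n=2^{\lceil\log m\log\log m\rceil}$ and $h=\lfloor\rho\rfloor\ge1$, and use fresh seeds. Then $(\log n)^{\gamma/2}\le M\le(\log n)^\gamma$. For small $\gamma$ and large $m$, we have $M\le\log m$ and the first bound in (4) is at most $n$. Pad the instance to exactly $n$ points.

If $\varphi$ is satisfiable, the returned set has $r_L(S)\ge(h+1)/\rho>1$ by Lemma 3.1. Otherwise $r_L(S)\le1$ by Lemma 3.2. This decides 3SAT in time $m^{O(\log\log m)}$.

For (b), let $L=1$, $n=m^{C+1}$ and $h=\lfloor\gamma\sqrt{\log\log n}\rfloor$, and use recycled seeds. For small $\gamma$ and large $m$,

$$M^{Ch}=2^{Ch^2}\le(\log n)^{C\gamma^2}\le\log m.$$

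So the second bound in (4) is at most $n$, and the same argument decides 3SAT in polynomial time. ∎

## 4. APPROXIMATION ALGORITHMS

The notation of this section is independent of Section 3. We work in an unweighted digraph on $V$. A vertex $u$ *covers $v$ within $i$* if $\mathrm{dist}(u,v)\le i$. Let $\mathrm{In}_i(v)$ be the set of such $u$, which includes $v$, and let $\mathrm{In}_i(A)=\bigcup_{v\in A}\mathrm{In}_i(v)$.

Two vertices are *$i$-apart* if their sets $\mathrm{In}_i$ are disjoint. A set is *$L$-sparse* if no vertex covers more than $L$ of its members within 1. A 1-sparse set is a *packing*.

To obtain ratio $\rho$, it suffices to find an $L$-sparse set of size $k$ in any digraph that has $k$ pairwise $\rho$-apart vertices. To see this, run such a procedure on the digraph $G_r$ with arcs $\{(u,v):c(u,v)\le r\}$ for each distance value $r$, and keep the best output. If $\mathrm{OPT}>0$, let $r$ be the largest distance value with $\rho r<\mathrm{OPT}$. The optimal points are $\rho$-apart in $G_r$, so we get a set with $r_L(S)>r$. Since $r_L(S)$ is a distance value or $\infty$, the maximality of $r$ gives $\rho\, r_L(S)\ge\mathrm{OPT}$.

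### 4.1 A deterministic algorithm

Put $b=L+1$.

**Lemma 4.1.** *Given $Y\subseteq V$ and integers $p,j\ge0$, one can find in polynomial time a subset of $\mathrm{In}_j(Y)$ that either is $L$-sparse and has size $p+1$, or covers $Y$ within $j$ and has size at most $p+|Y|/b^j$.*

*Proof.* While some vertex covers $b$ remaining members of $Y$ within 1, record that vertex and remove those $b$ members. The remainder $Y'$ is $L$-sparse, so we are done if $|Y'|>p$.

Otherwise $Y'$ and the recorded vertices cover $Y$ within 1. Their number is at most $|Y'|+(|Y|-|Y'|)/b\le p+(|Y|-p)/b$. Continue with this new set, for $j$ rounds in all. ∎

For the rest of this subsection let $g=\lceil\log n\rceil$, $j=\lceil\log_b(8g)\rceil$ and $R=2j$.

**Lemma 4.2.** *Given $A\subseteq V$ and $1\le p\le n$, one can find in polynomial time a subset of $\mathrm{In}_R(A)$ that either is $L$-sparse and has size $p+1$, or covers $A$ within $R$ and has size at most $3p/2$.*

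*Proof.* Cover $A$ greedily with radius $j$. Suppose each step covers at least a $1/(4p)$ fraction of what remains. Then at most $4pg$ vertices are used. Applying Lemma 4.1 to them proves the claim, since $4pg/b^j\le p/2$.

Otherwise we reach a nonempty $A'\subseteq A$ of which every vertex covers less than a $1/(4p)$ fraction within $j$. We build a sequence of $8pg$ members of $A'$, with repetitions allowed. The *load* of a vertex is the number of terms that it covers within $j$. Let $\Phi=\sum_u2^{\mathrm{load}(u)}$, which is initially $n$.

Appending a random member of $A'$ multiplies $\Phi$ by at most $1+1/(4p)$ in expectation. We append the member that minimizes $\Phi$. At the end $\Phi\le ne^{2g}<2^{4g}$, so every load is below $4g$.

Hence no $2p$ vertices cover the set $Y$ of terms within $j$. Since $p+|Y|/b^j\le2p$, Lemma 4.1 applied to $Y$ must return an $L$-sparse set of size $p+1$. ∎

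**Theorem 4.1.** *Let $\rho=6\lceil\log_{L+1}(8\lceil\log n\rceil)\rceil+2$. Given a digraph on $n\ge2$ vertices and $k\le n$, one can find in deterministic polynomial time either an $L$-sparse set of $k$ vertices, or at most $k-1$ vertices that cover $V$ within $\rho$.*

*Consequently one can find $k$ points with $r_L(S)\ge\mathrm{OPT}/\rho$. For $L=1$ this is a $(6\log\log n+O(1))$-approximation.*

*Proof.* Call $v$ *capturing* if it covers $\mathrm{In}_1(v)$ within $R$. Start with $Q=\emptyset$. While some capturing vertex $v$ has $\mathrm{dist}(Q,v)>R+1$, add it to $Q$.

If $\mathrm{dist}(Q,v)>R+1$, then $\mathrm{In}_1(v)$ is disjoint from $\mathrm{In}_1(Q)$. So $Q$ is a packing. For the same reason, its union with any $L$-sparse set of such vertices is $L$-sparse.

We may assume $p=k-1-|Q|\ge0$. Let $A=\{v:\mathrm{dist}(Q,v)>2R+1\}$. If $A$ is empty, $Q$ is the required cover. If $A$ is nonempty and $p=0$, adding any vertex of $A$ to $Q$ gives the required sparse set.

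Otherwise apply Lemma 4.2. Every vertex of $\mathrm{In}_R(A)$ is at distance more than $R+1$ from $Q$. If the lemma returns a sparse set, we add $Q$ to it and are done. So suppose it returns a cover $C$ of $A$.

No $y\in C$ is capturing, so $y$ has an in-neighbor $w$ with $\mathrm{dist}(y,w)>R$. If $w\notin A$, then $\mathrm{dist}(Q,y)\le2R+2$. If $w\in A$, then some $f(y)\in C\setminus\{y\}$ covers $w$ within $R$, and hence covers $y$ within $R+1$.

Consider the undirected graph on $C$ with edges $\{y,f(y)\}$. None of its subgraphs has more edges than vertices, so it can be 3-colored greedily. Delete the largest color class, leaving a set $C'$ with $|C'|\le\frac23|C|\le p$. Then $Q\cup C'$ has at most $k-1$ vertices and covers $C$ within $2R+2$. It therefore covers $V$ within $3R+2=\rho$.

Finally, $k-1$ vertices cannot cover $k$ pairwise $\rho$-apart vertices within $\rho$. This gives the approximation guarantee. ∎

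### 4.2 A ratio independent of n

Now let $L=1$. Let $m$ be the least power of two with $m\ge2^{13}(\lceil\log k\rceil+5)^7$, and redefine $j=1+\log m=7\log\log k+O(1)$. A tuple is *covered* if a single vertex covers all its entries within $j$. A *cluster* is a set in which no two vertices are $(j+1)$-apart.

We write $H$ for entropy and $D$ for relative entropy. For an event $F$ we use the standard bound $D(P\|P')\ge P(F)\log(1/P'(F))-1$. The term $-1$ can be dropped when $P(F)=1$.

**Lemma 4.3.** *Given $1\le p\le k$ and a distribution $\mu$ on $A\subseteq V$, one can find in expected polynomial time either a packing of $p$ vertices in $\mathrm{In}_j(A)$, or a cluster $K$ with $\mu(K)\ge1/(2^{11}p)$.*

*Proof.* Put $\ell=\lceil\log p\rceil+5$ and $s=32\ell^2$. Both outcomes can be verified, so it suffices to give a trial that succeeds with probability $\Omega(1/\ell)$.

*Step 1: covered tuples are not too rare.* Draw $2mp=2^jp$ independent samples from $\mu$, and apply Lemma 4.1 to them with parameter $p-1$. It returns the desired packing or covers the samples with fewer than $2p$ vertices. In the second case some $m$ of the samples form a covered tuple.

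We may assume that the second case has probability at least $1/2$. The probability $\theta$ that a sample from $\mu^m$ is covered then satisfies

$$\theta\ge\tfrac12\binom{2mp}{m}^{-1}\ge(4ep)^{-m}\ge2^{-\ell m}.$$

*Step 2: conditioning.* Let $(x_1,\dots,x_m)$ be drawn from $\mu^m$ conditioned on being covered. For a prefix $\xi=(x_1,\dots,x_i)$, let $\nu_\xi$ be the conditional law of $x_{i+1}$. Put

$$\Delta_i=\mathbb{E}_\xi D(\nu_\xi\|\mu)=\mathbb{E}\log\frac1{\mu(x_1)}-H(x_{i+1}\mid x_1,\dots,x_i).$$

The $\Delta_i$ are nonnegative, and they are nondecreasing by exchangeability. By the chain rule, $\sum_{i<m}\Delta_i=\log(1/\theta)\le\ell m$. Hence $\Delta_i\le \ell m/(m-i)\le\ell+1$ for $i\le m/(\ell+1)$.

Let $J=2s(\ell+2)^2$. Our choice of $m$ gives $Js\le m/(\ell+1)$. So some $i\in\{0,s,\dots,(J-1)s\}$ has $\Delta_{i+s}-\Delta_i\le(\ell+1)/J$. The algorithm tries every $i$, and we analyze this one.

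Let $P_\xi$ be the conditional law of $(x_{i+1},\dots,x_{i+s})$. All its marginals equal $\nu_\xi$, so

$$\mathbb{E}_\xi D(P_\xi\|\nu_\xi^{\,s})=\sum_{a=0}^{s-1}(\Delta_{i+a}-\Delta_i)\le\frac1{2(\ell+2)}.$$

Apply Markov's inequality to this bound and to $\Delta_i\le\ell+1$. With probability at least $1/(2(\ell+2))$, the prefix satisfies both $D(P_\xi\|\nu_\xi^{\,s})\le1$ and $D(\nu_\xi\|\mu)\le\ell+2$. Since $P_\xi$ is supported on covered tuples, such a prefix gives a distribution $\nu=\nu_\xi$ with

$$D(\nu\|\mu)\le\ell+2,\qquad \nu^s(\text{covered})\ge1/2. \tag{6}$$

All these conditional laws can be sampled in expected polynomial time by the method of Karp, Luby and Madras [11], as follows. Let $B(u)$ be the set that $u$ covers within $j$. Among the vertices covering a given prefix of length $i$, choose $u$ with probability proportional to $\mu(B(u))^{m-i}$. Draw the remaining entries independently from $\mu$ conditioned on $B(u)$. Accept with probability one over the number of vertices that cover the whole tuple. An accepted tuple has the required law, and the acceptance probability is at least $1/n$.

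The algorithm samples $\xi$, and then forms the empirical distribution $\hat\nu$ of $16ns^2$ samples from $\nu$. Its expected total variation distance from $\nu$ is at most $1/(8s)$. So with probability at least $1/2$ the distance is at most $1/(4s)$. Assume that this holds and that (6) holds. Then $\hat\nu^s(\text{covered})\ge1/4$.

*Step 3: a cluster or a packing.* Start with the masses of $\hat\nu$. While two $(j+1)$-apart vertices both have positive mass, subtract the smaller mass from both, and record the pair with twice that weight. This stops within $n$ steps, and the support $K$ of the remaining mass is a cluster. Let $\varepsilon$ be the total weight of the recorded pairs.

Suppose $\varepsilon\le1/(2\ell)$. Then $\nu(K)\ge1-1/\ell$, so (6) gives

$$\log\frac1{\mu(K)}\le\frac{\ell(\ell+3)}{\ell-1}\le\ell+5.$$

Thus $\mu(K)\ge1/(2^{11}p)$, as required.

Suppose instead that $\varepsilon>1/(2\ell)$. A sample from $\hat\nu$ can be generated by drawing an *item*, which is a recorded pair or a remaining single vertex, according to its weight, and then choosing a uniform member of the item. Draw $s$ independent items.

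The number of pairs drawn is binomial with mean more than $16\ell$. By Chebyshev's inequality it is below $\ell$ with probability at most $1/16$. The fraction of choices of members that give a covered tuple has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/8$. Therefore, with probability at least $1/16$, we draw at least $\ell$ pairs and at least $2^\ell/8\ge p$ of the choices on the first $\ell$ pairs are covered.

Enumerate these $2^\ell\le64p$ choices, and take a covering vertex for each covered one. Any two choices differ on some pair, whose members are $(j+1)$-apart. Their covering vertices are therefore 1-apart. This gives a packing of at least $p$ vertices in $\mathrm{In}_j(A)$. ∎

**Lemma 4.4.** *If $1\le p\le k$ and $A$ contains $2^{13}p$ pairwise $(j+1)$-apart vertices, then one can find a packing of $p$ vertices in $\mathrm{In}_j(A)$ in expected polynomial time.*

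*Proof.* We use standard multiplicative reweighting. Give each vertex of $A$ weight 1, and repeatedly apply Lemma 4.3 to the normalized weights. Whenever a cluster is returned, halve the weights of its members.

After $T$ clusters the total weight is at most $n\,2^{-T/(2^{12}p)}$. A cluster contains at most one of the $2^{13}p$ given vertices, so one of them still has weight at least $2^{-T/(2^{13}p)}$. Hence $T\le2^{13}p\log n$, and the process ends with a packing. ∎

**Theorem 4.2.** *Asymmetric Ball Packing has a randomized polynomial-time algorithm that achieves ratio $14\log\log k+O(1)$ with high probability.*

*Proof.* Put $r=j+14$, and suppose $S^*$ consists of $k$ pairwise $2r$-apart vertices. Call $v$ an *atom* if no two vertices of $\mathrm{In}_1(v)$ are $r$-apart. Compute a maximal packing $Q$ of atoms. We may assume $p=k-|Q|\ge1$. Let

$$A=\{v:\mathrm{In}_{j+1}(v)\cap \mathrm{In}_1(Q)=\emptyset\}.$$

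For distinct $y,y'\in S^*$, every vertex of $\mathrm{In}_r(y)$ is $r$-apart from every vertex of $\mathrm{In}_r(y')$. So for an atom $v$, the set $\mathrm{In}_1(v)$ meets at most one of the sets $\mathrm{In}_r(y)$. Thus at least $p$ vertices $y\in S^*$ have $\mathrm{In}_r(y)\cap\mathrm{In}_1(Q)=\emptyset$.

Fix such a $y$. Every vertex of $\mathrm{In}_{13}(y)$ lies in $A$, and by the maximality of $Q$ none of them is an atom. We can therefore grow a complete binary tree of depth 13 from $y$, in which the children of $v$ are two $r$-apart vertices of $\mathrm{In}_1(v)$.

Any two leaves cover, within 12, the respective members of a pair of $r$-apart siblings, so they are $(j+1)$-apart. Leaves of different trees are also $(j+1)$-apart, because $\mathrm{In}_{j+1}$ of a leaf lies in $\mathrm{In}_r$ of its root. Hence $A$ contains $2^{13}p$ pairwise $(j+1)$-apart vertices.

Lemma 4.4 now gives a packing $P\subseteq\mathrm{In}_j(A)$ of size $p$. By the definition of $A$, the set $P\cup Q$ is a packing of size $k$. The ratio is $2r=14\log\log k+O(1)$. Stopping each run after polynomially many steps and repeating gives worst-case polynomial time and high success probability. ∎

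## 5. IMPLICATIONS FOR ASYMMETRIC k-CENTER

Kreutzer, Ossona de Mendez, Rabinovich and Siebertz [13] showed that, at a fixed radius, no function of the packing number of a digraph bounds its covering number. Theorem 4.1 shows that enlarging the radius by a factor $O(\log\log n)$ restores the duality, with no loss in the number of centers.

Let $\mathrm{cov}_k=\min_{|S|=k}\max_{v}\min_{u\in S}c(u,v)$ be the optimum of Asymmetric $k$-Center. Let $\mathrm{pack}_{k+1}$ be the largest packing radius of $k+1$ points.

**Theorem 5.1.** *For every instance and every $1\le k<n$,*

$$\mathrm{pack}_{k+1}\le \mathrm{cov}_k\le(6\log\log n+O(1))\cdot\mathrm{pack}_{k+1}.$$

*Proof.* Among any $k+1$ points, two are served by the same optimal center. This gives the first inequality. For the second, put $r=\mathrm{pack}_{k+1}$. The digraph $G_r$ has no packing of size $k+1$. Theorem 4.1 with $L=1$ therefore yields at most $k$ centers that reach every point within $6\log\log n+O(1)$ arcs, each of length at most $r$. ∎
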